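# False limits of a modified Newton method and of Halley's method: the multivariate case

Claude

*Autonomous unpublished manuscript*

**Abstract**

If the Newton iterates for a smooth system converge, their limit is a root. We ask whether this remains true for the cubically convergent modified Newton method that evaluates the Jacobian after half a Newton step. For real or complex polynomial systems in $d$ unknowns of degree at most $p\ge2$, we determine when convergence to a non-root occurs stably, that is, for an open set of systems and an open set of starting vectors. This happens if and only if $p\ge3$ or $d\ge3$. For Halley's method, which has no such limits in one variable, it happens if and only if $d\ge3$, or $d=2$ and $p\ge3$. In all remaining cases, the starting vectors that lead to a non-root form a null set for every system. For $p\ge3$, the modified method has an open set of such starting vectors for almost every complex system. Explicit examples are given, including a quadratic system in three unknowns. Exact arithmetic is assumed throughout.

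*MSC:* 65H10; 37F10

*Keywords:* Rootfinding; Modified Newton method; Halley's method; Singular Jacobian; False convergence; Generalized Bloch equation

---

Solvers for nonlinear systems are often stopped when successive iterates agree, so it matters whether a convergent iteration must have found a root. Homeier [6] proved local cubic convergence of a modified Newton method for systems. The scheme goes back to Traub [12] and has also been applied to Riccati equations [4]. On the generalized Bloch equation, a quadratic system from quantum chemistry, Homeier observed that it avoided the large jumps of the Newton method. He asked for a better understanding of its behavior far from the root.

Here, we study the method near singular Jacobians, where such jumps originate. Its steps can become so short there that the iterates converge to a point that is not a root. We determine the dimensions and degrees for which this survives perturbation of both the system and the starting vector, and we do the same for Halley's method.

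Let $\mathbb K=\mathbb R$ or $\mathbb C$, and let $\mathcal P(d,p)$ be the space of polynomial maps $F:\mathbb K^d\to\mathbb K^d$ of degree at most $p$. We write $J=DF$ for the Jacobian and $N=-J^{-1}F$ for the Newton step. The modified Newton method and Halley's method have the iteration functions

$$\Psi_F(x)=x-\big[J\big(x+\tfrac12N(x)\big)\big]^{-1}F(x),\tag{1}$$

$$\mathcal H_F(x)=x-\big[J(x)+\tfrac12F''(x)(N(x),\cdot)\big]^{-1}F(x).\tag{2}$$

They coincide for $p=2$. Both are invariant under affine changes of the unknowns and invertible linear combinations of the equations.

We call $x^{(0)}$ a *false start* if all iterates $x^{(n)}$ are defined, with both matrices invertible in each step, and converge to a point $\xi$ with $F(\xi)\ne0$. Then $\xi$ is a *false limit*. A method has *stable false convergence* in $\mathcal P(d,p)$ if there are nonempty open sets $\mathcal U\subset\mathcal P(d,p)$ and $U\subset\mathbb K^d$ such that every point of $U$ is a false start for every $F\in\mathcal U$.

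The Newton method has no false starts, since $F(x^{(n)})=-J(x^{(n)})(x^{(n+1)}-x^{(n)})$. For (1) and (2), the steps tend to zero along a false run while $F$ does not. Hence the norms of the bracketed matrices tend to infinity, and

$$\|N(x^{(n)})\|\to\infty,\qquad \det J(\xi)=0.\tag{3}$$

For Halley's method in one variable, the following is known [2,8]; see also [9, Proposition 2.1].

**Theorem 1.** *Let $f$ be a nonconstant polynomial, and let $\xi$ be a zero of $f'$ of multiplicity $l$ with $f(\xi)\neq0$. Then $\xi$ is a repelling fixed point of the rational function $\mathcal H_f$, with multiplier $1+2/l$.*

By (3), Halley's method therefore has no false starts for $d=1$.

Some other scalar methods are known to have attracting fixed points that are not roots [13]. In several variables, Newton methods *with line search* can stall at a singular Jacobian [3,11]. Points of indeterminacy of rational maps in two variables have been studied in [7,14]. We know of no earlier result on false limits of (1) or (2) in several variables. Our main result is the following.

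**Theorem 2.** *Let $d\ge1$, $p\ge2$, and $\mathbb K=\mathbb R$ or $\mathbb C$.*

*(a) The modified Newton method has stable false convergence in $\mathcal P(d,p)$ if and only if $p\ge3$ or $d\ge3$.*

*(b) Halley's method has stable false convergence in $\mathcal P(d,p)$ if and only if $d\ge3$, or $d=2$ and $p\ge3$.*

*In the remaining cases, the false starts of every $F\in\mathcal P(d,p)$ form a set of Lebesgue measure zero, which is empty for $d=1$.*

The proof is divided into Theorems 3–5, Lemma 6 and two examples.

All parts use the bordering technique familiar from the computation of turning points [5]. Let $J(\xi)$ have rank $d-1$. Choose a vector $e$ outside its range and a row vector $\nu$ that does not annihilate its kernel. For $x$ near $\xi$, the linear equations

$$Jv=\delta e,\ \ \nu v=1;\qquad Ju+F=re,\ \ \nu u=0;\qquad \ell J=\delta\nu,\ \ \ell e=1\tag{4}$$

uniquely determine vectors $v,u$, a row vector $\ell$ and scalars $\delta,r$. These depend analytically on $x$ and on the coefficients of $F$. We have $r=\ell F$, and $J$ is singular exactly where $\delta=0$. Where $r\ne0$, we put $\varepsilon=-\delta/r$. Then

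$$N=u+v/\varepsilon,\qquad \nu N=1/\varepsilon\qquad(r\delta\ne0).\tag{5}$$

Differentiating (4) and multiplying by $\ell$ gives

$$d\delta=\ell F''(v,\cdot),\qquad dr=\ell F''(u,\cdot)\qquad\text{at }\xi.\tag{6}$$

The step is denoted by $s=x_+-x$, and a subscript $+$ indicates evaluation at the next iterate $x_+$.

First, we treat the modified method for $p\ge3$. Let $P$ be the homogeneous part of $F$ of degree $p$. We call a point $\xi$ with $\operatorname{rank}J(\xi)=d-1$ *ordinary* if, at $\xi$, we have $\ell F\ne0$, the matrix $DP(v)$ is invertible, and

$$\gamma=2^{p-1}\,\frac{\ell F''\big(v,\,DP(v)^{-1}F\big)}{\ell F}\ne0 .$$

The next proof adapts the classical argument for a parabolic fixed point [10, §10], to which it reduces for $d=1$.

**Theorem 3.** *Let $p\ge3$, and let $\xi$ be an ordinary point of $F\in\mathcal P(d,p)$. If $\mathbb K=\mathbb R$ and $p$ is even, assume $\gamma<0$. Then there is a nonempty open set of false starts of the modified Newton method, common to all systems near $F$. For these starts, the distance to the limit is of exact order $n^{-1/(p-2)}$.*

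*Such a point exists for some $F$ in every $\mathcal P(d,p)$ with $p\ge3$, and for almost every $F$ if $\mathbb K=\mathbb C$. If $\mathbb K=\mathbb R$ and $p$ is odd, it exists for almost every $F$ whose Jacobian determinant changes sign.*

**Proof.** The function $\varepsilon$ is analytic near $\xi$, and $d\varepsilon=-\ell F''(v,\cdot)/\ell F\neq0$ at $\xi$. By (5), the matrix $(2\varepsilon)^{p-1}J(x+N/2)$ extends analytically to $\varepsilon=0$, where it equals $DP(v)$. Thus

$$s=\varepsilon^{p-1}w(x),\qquad w(\xi)=-2^{p-1}DP(v)^{-1}F(\xi),$$

with $w$ analytic. It follows that $\varepsilon_+=\varepsilon(1+g(x)\varepsilon^{p-2})$, where $g$ is continuous and $g(\xi)=\gamma$. For $Z=-1/((p-2)\gamma\varepsilon^{p-2})$ we obtain

$$Z_+=Z+g(x)/\gamma+O(\varepsilon^{p-2}).$$

Hence $|Z_+-Z-1|\le\frac12$ for $\|x-\xi\|<2\rho$ and $\varepsilon\neq0$, if $\rho$ is small. This also holds for all systems near $F$, with the same constant $\gamma$. We may assume that these systems have no root in the closed ball of radius $2\rho$.

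Start with $\|x^{(0)}-\xi\|<\rho$ and $\operatorname{Re}Z_0>M$. While the iterates remain in the ball, $\operatorname{Re}Z_n>M+n/2$, so the $n$th step has norm at most $C(M+n/2)^{-(p-1)/(p-2)}$. For large $M$, these bounds sum to less than $\rho$. Thus the iterates stay in the ball and converge to a non-root.

Moreover, $|Z_n|$ is of order $n$. The tail sums of the steps give the upper bound on the rate. The lower bound holds because $\varepsilon$ is Lipschitz and vanishes at the limit.

The starting conditions are open in the pair consisting of the system and $x^{(0)}$. They can be met because $d\varepsilon\ne0$ and because of the sign assumption. This proves the first assertion.

For the system

$$F_1=1-3x_1^2+x_1^p,\qquad F_i=x_i(1+x_1^{p-1})\quad(2\le i\le d),$$

the origin is ordinary, with $v=e_1$, $DP(v)=\operatorname{diag}(p,1,\dots,1)$ and $\gamma=-6\cdot2^{p-1}/p<0$.

Finally, consider the complex variety of pairs $(F,\xi)$ with $\det J(\xi)=0$. After translating $\xi$ to the origin, it is the product of an affine space and the variety of singular matrices. It is therefore irreducible, of dimension $\dim\mathcal P(d,p)+d-1$. The ordinary pairs form a Zariski open subset, which is nonempty by the example.

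Hence, for $F$ outside a proper algebraic set, the zeros of $\det J$ that are not ordinary form a set of dimension at most $d-2$. The full zero set has dimension $d-1$ for generic complex $F$. The same holds for the real zero set if $\det J$ changes sign. □

Quadratic systems behave differently. Write $B=F''$, which is now constant. The step satisfies $Js+\frac12B(N,s)=-F$. Combining this with $JN=-F$, $J_+=J+B(s,\cdot)$ and $F_+=F+Js+\frac12B(s,s)$ gives the identity

$$3F_++J_+(N-s)=\tfrac12B(s,s).\tag{7}$$

Multiply by $\ell_+$ and use (4) and (5). For $x$ and $x_+$ near $\xi$ with $r\delta r_+\ne0$ and $\varepsilon\,\nu s\ne1$, the result is

$$\varepsilon_+=\frac{\varepsilon}{1-\varepsilon\,\nu s}\left(3-\frac{\ell_+B(s,s)}{2r_+}\right).\tag{8}$$

**Theorem 4.** *Let $F\in\mathcal P(d,2)$. If $J(\xi)$ has rank $d-1$ and $F(\xi)$ is not in its range, then $\varepsilon_+/\varepsilon\to3$ as $x$ and $x_+$ tend to $\xi$. Consequently, every false limit satisfies*

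$$\operatorname{rank}\,[J(\xi),F(\xi)]<d.\tag{9}$$

**Proof.** The hypothesis means $r(\xi)\ne0$, so the first assertion follows from (8). A bounded sequence of nonzero numbers $\varepsilon_n$ cannot satisfy $\varepsilon_{n+1}/\varepsilon_n\to3$. Hence such a point is not a false limit. Every other point with singular Jacobian satisfies (9). □

Thus the multiplier 3 of Theorem 1 persists for quadratic systems in every dimension, away from the points (9). These points are the extraneous singularities of Branin [1], and we now examine the iteration near them.

We call $\xi$ *admissible* if $\operatorname{rank}J(\xi)=d-1$, $r(\xi)=0$, $F(\xi)\ne0$, and $F''(\xi)(v,\cdot)$ is invertible. Here $F$ may have any degree. By (5), the step of Halley's method is

$$s=\varepsilon W(x,\varepsilon),\qquad W=-2\big[F''(x)(v+\varepsilon u,\cdot)+2\varepsilon J\big]^{-1}F.\tag{10}$$

We regard $x$ and $\varepsilon$ as independent arguments of $W$, so that $W$ is analytic near $(\xi,0)$. Put $w=W(\xi,0)$ and $\kappa(x)=dr(x)\,W(x,0)$. Taylor's formula gives the exact relations

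$$r_+=r+\varepsilon\kappa+\varepsilon^2b,\qquad \kappa_+=\kappa+\varepsilon a,\tag{11}$$

with analytic functions $a,b$ of $(x,\varepsilon)$. Furthermore,

$$\varepsilon_+=\theta\,\varepsilon\,\big(3-c\,\varepsilon^j/r_+\big),\qquad\theta=(1-\varepsilon^2\nu W)^{-1},\tag{12}$$

with $c$ analytic. We use (12) in two forms:

- **Case I.** For quadratic systems, (8) gives $j=2$ and $c(\xi,0)=\frac12\ell B(w,w)$.
- **Case II.** For any degree, (12) holds with $j=1$ and $c(\xi,0)=\frac12\ell F'''(\xi)(v,w,w)$.

To see Case II, insert the Taylor remainders of $F_+$ and $J_+$ into the derivation of (7). The right-hand side becomes $\frac12\varepsilon F'''(x)(v,W,W)$ plus $\varepsilon^2$ times an analytic function.

We denote the values of $a,b,c,\kappa$ at $(\xi,0)$ by $a_0,b_0,c_0,\kappa_0$. Relations (10)–(12) also hold for neighboring systems, quadratic ones in Case I, and all coefficients depend continuously on the system.

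**Theorem 5.** *For every $F\in\mathcal P(2,2)$, the false starts form a set of measure zero.*

**Proof.** Call $F$ *triangular* if, after complex linear changes of unknowns and equations, $F_1$ depends only on $x_1$.

*Step 1: Triangular systems have no false starts.* Suppose that there is a false run with limit $\xi$. Its first coordinate follows the scalar iteration for $F_1$. By Theorem 1, $F_1(\xi)=0$, so $N_1\to0$ and $F_2(\xi)\ne0$. Put $D_n=\partial_2F_2(x^{(n)})\neq0$. The second components of $JN=-F$ and of (7) give

$$D_nN_2(x^{(n)})\to-F_2(\xi),\qquad D_{n+1}N_2(x^{(n)})\to-3F_2(\xi).$$

Thus $D_{n+1}/D_n\to3$, which contradicts the boundedness of $D_n$.

*Step 2: For other systems, every false limit is admissible and has $\kappa_0\ne0$.* Move the limit to the origin. By (9), we may combine the equations so that $F=(G,g)$, where $g$ is a quadratic form and $G(0)\ne0$. Each of the following would make $F$ triangular:

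- The form $g$ is degenerate.
- The form $g$ is nondegenerate and $dG(0)=0$. Then $G-tg$ is a constant plus a degenerate form for some $t\in\mathbb C$.
- The form $g$ is nondegenerate, $dG(0)\neq0$, and $B(v,\cdot)$ is singular. Then $G''(v,\cdot)=t\,g''(v,\cdot)$ for some $t$, so $G-tg$ is constant in the direction $v$.

Hence the origin is admissible and $g$ is nondegenerate. There, $u$ and $v$ are independent, since $Ju=-F\ne0$ and $Jv=0$. By (6), $(\delta,r)$ are local coordinates. In particular, the false limits are isolated and therefore countable. Also, $w\ne0$ and $d\delta(w)=-2\ell F(0)=0$, so $\kappa_0=dr(w)\ne0$.

*Step 3: The orbits that stay near such a point form a null set.* We use $(r,\varepsilon)$ as variables, with $\delta=-r\varepsilon$, and write $\Lambda(r,\varepsilon)=(r_+,\varepsilon_+)$. Let $\Delta$ be a small square or bidisc about the origin. Let $E$ be the Borel set of points whose orbits stay in $\Delta\cap\{r\varepsilon\ne0\}$. Then $\Lambda(E)\subset E$. Below, $o(1)$ denotes quantities that tend to zero uniformly as $\Delta$ shrinks.

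By (11), $r_+=r+(\kappa_0+o(1))\varepsilon$, and $(r,\varepsilon)\mapsto(r_+,\varepsilon)$ is an analytic diffeomorphism with determinant $1+o(1)$. Express $\theta c$ as a function of $(r_+,\varepsilon)$ and split off its restriction to $r_+=0$. Then (12) with $j=2$ becomes

$$\varepsilon_+=\phi(r_+,\varepsilon)=\varepsilon\,\big(A(r_+,\varepsilon)-y\big),\qquad y=\frac{h(\varepsilon)\,\varepsilon^m}{r_+}.$$

Here $A$ and $h$ are analytic, $A(0,0)=3$, $m\ge2$, and either $h\equiv0$ or $h(0)\ne0$. If $h\equiv0$, then $|\varepsilon|$ grows geometrically and $E$ is empty. So assume $h(0)\neq0$.

If $|r|\le\frac34|\kappa_0\varepsilon|$, then $\frac15\le|r_+/(\kappa_0\varepsilon)|\le\frac95$. Hence $y=o(1)$, $\varepsilon_+=(3+o(1))\varepsilon$ and $|r_+|\le\frac34|\kappa_0\varepsilon_+|$. The argument repeats until the orbit leaves $\Delta$. On $E$, we therefore have $|r_+|>\frac34|\kappa_0\varepsilon_+|$, and so

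$$|y(A-y)|=|h|\,|\varepsilon|^{m-1}\,|\varepsilon_+/r_+|=o(1).$$

Thus $y=o(1)$ or $y=3+o(1)$ on $E$.

For fixed $r_+$, the variable $\varepsilon$ consequently lies in one of $m+1$ discs. The first is $|h(0)\varepsilon^m/r_+|\le o(1)$. The others have relative radius $o(1)$ and are centered at the roots of $h(0)\varepsilon^m=3r_+$. We intersect these discs with the range of $\varepsilon$, obtaining convex sets. On them,

$$\partial\phi/\partial\varepsilon=3-(m+1)y+o(1).$$

This equals $3+o(1)$ on the first set and $-3m+o(1)$ on the others, so $\phi(r_+,\cdot)$ is injective on each. Summing over the preimages in $E$ of any point gives

$$\sum|\det D\Lambda|^{-1}\le\frac13+\frac{m}{3m}+o(1)\le\frac34 .$$

For $\mathbb K=\mathbb C$, the real Jacobian is $|\det D\Lambda|^2$, and the corresponding sum is smaller still. The change of variables formula now yields $|E|\le\frac34|\Lambda(E)|\le\frac34|E|$. Hence $|E|=0$.

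*Step 4.* By (3) and (4), a run converging to our false limit has $r_n/\delta_n\to\infty$. Thus $\varepsilon_n\to0$, and the run eventually enters $E$. Step 3 also shows that the rational map $\Psi_F$ has a Jacobian determinant that does not vanish identically. Preimages of null sets under $\Psi_F$ are therefore null. Taking the union over all entry times and all false limits completes the proof. □

With a third unknown or a cubic term, an admissible point can attract an open set. To show this, we rescale (11) and (12). In Case I, put

$$Q=(K,S)=\Big(\frac{\kappa_+}{\varepsilon},\frac{r_+}{\varepsilon^2}\Big),\qquad T(K,S)=\Big(\frac Kq+a_0,\ \frac S{q^2}+\frac Kq+b_0\Big).\tag{13}$$

In Case II, put

$$Q=S=\frac{r_+}{\varepsilon},\qquad T(S)=\frac Sq+\kappa_0.\tag{14}$$

In both cases, $q=q(Q)=3-c_0/S$, and $Q$ is a function of the current iterate.

**Lemma 6.** *Let $\xi$ be admissible for $F$. Assume the following in Case I or Case II.*

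*(i) The map $T$ has a cycle $Q_0\mapsto Q_1\mapsto Q_0$ on which $S$ and $q$ are nonzero. The eigenvalues of $D(T^2)(Q_0)$ have modulus less than 1, and $|q(Q_0)q(Q_1)|<1$.*

*(ii) There are points $x\to\xi$ with $r\delta\ne0$, $\varepsilon\to0$ and $Q\to Q_0$.*

*Then Halley's method has stable false convergence, in $\mathcal P(d,2)$ in Case I and in every $\mathcal P(d,p)$ containing $F$ in Case II.*

**Proof.** Choose a norm in which $T^2$ contracts near $Q_0$. We can then find arbitrarily small open neighborhoods $V_i$ of $Q_i$ with $T(\overline{V_0})\subset V_1$ and $T(\overline{V_1})\subset V_0$. Take them so small that $S$ and $q$ stay away from zero on their closures and $\sup_{V_0}|q|\,\sup_{V_1}|q|<1$.

Let $\|x-\xi\|<\rho$, $r\neq0$, $0<|\varepsilon|<\rho$ and $Q\in V_i$. The step is defined by (10), and $r_+=S\varepsilon^j\ne0$. By (11) and (12),

$$\varepsilon_+=(q(Q)+o(1))\,\varepsilon,\qquad Q_+=T(Q)+o(1),$$

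uniformly as $\rho\to0$ and as the system tends to $F$. Fix $\rho$ and a neighborhood of $F$ so small that $\varepsilon_+\ne0$, $Q_+\in V_{1-i}$, and $|\varepsilon|$ is multiplied by at most a fixed $\lambda<1$ over any two such steps. We also require that these systems have no root within distance $\rho$ of $\xi$.

Now start with $\|x^{(0)}-\xi\|<\rho/2$, $r\delta\neq0$, $Q\in V_0$ and $|\varepsilon_0|$ sufficiently small. By induction, $|\varepsilon_n|\le C\lambda^{n/2}|\varepsilon_0|<\rho$, and the norms of the steps sum to at most $C'|\varepsilon_0|<\rho/2$. The iterates therefore converge to a non-root. The starting conditions are open in the system and in $x^{(0)}$, and they can be met by (ii). □

We now give two examples. In both, $\xi=0$, $\nu=e_1^{T}$, and $e$ is the last unit vector.

The first example is Halley's method for

$$F(x)=\big(x_1^2+x_2-1,\ \ 12x_1^3-x_1x_2\big).\tag{15}$$

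Solving (4) gives $\delta=38x_1^2-x_2$ and $r=13x_1^3-x_1$. At the origin, $v=e_1$ and $F''(v,\cdot)=\operatorname{diag}(2,-1)$. Thus the origin is admissible, with $w=e_1$, and Case II applies with $\kappa_0=-1$ and $c_0=36$. The map

$$T(S)=\frac{S^2}{3S-36}-1$$

has the cycle $24\mapsto15\mapsto24$, and $T'(24)=0$. The values of $q$ on the cycle are $3/2$ and $3/5$, with product $9/10$.

Since $(\delta,r)$ are local coordinates, we may choose points with $r=25t$ and $\delta=-25t^2$. These have $\varepsilon=t$ and $S\to24$ as $t\to0$. Hence Lemma 6 applies.

The second example is the quadratic system

$$F(x)=\big(x_2+2x_1x_3-1,\ \ x_3+\alpha x_2x_3+x_1^2,\ \ x_3^2+\beta x_1x_2\big),\tag{16}$$

with real $\alpha$ and $\beta\ne0$ to be chosen. Put $\tau=1+2\alpha$, and let $O_k$ denote terms of order at least $k$ in $(x,\varepsilon)$. From (4),

$$v=(1,\,-2x_3,\,-2x_1)+O_2,\qquad u=(0,\,1-x_2,\,-(1+\alpha)x_3)+O_2,$$

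$$\delta=\beta x_2+O_2,\qquad r=\beta x_1-\tau x_3^2+O_3.$$

The map $B(e_1,\cdot)$ sends $z$ to $(2z_3,2z_1,\beta z_2)$. Thus the origin is admissible, with $w=e_3$, and Case I applies with $c_0=1$. The second row of the linear system for $W$ in (10) gives

$$W_1=(\alpha-1)x_3-(1+\alpha/2)\varepsilon+O_2 .$$

Since $r_+-r=\varepsilon\,[\beta W_1-\tau(2x_3+\varepsilon)+O_2]$, we obtain

$$\kappa=a_0x_3+O_2,\qquad a_0=\beta(\alpha-1)-2\tau,\qquad b_0=-\beta(1+\alpha/2)-\tau.$$

Equivalently,

$$3\beta+4\tau=-(a_0+2b_0),\qquad \beta\tau=a_0-2b_0.\tag{17}$$

We seek a cycle of (13) on which $q$ takes the values $2$ and $\sigma$. Put

$$\omega=\frac{5\sigma^2-\sigma-2}{4\sigma^2(3-\sigma)},\qquad a_0=(2\sigma-1)\omega,\qquad b_0=\frac1{3-\sigma}-\frac14-(1+\sigma)\omega.$$

Substitution shows that $T$ interchanges

$$Q_0=\big(2(1+\sigma)\omega,\ 1\big)\qquad\text{and}\qquad Q_1=\Big(3\sigma\omega,\ \frac1{3-\sigma}\Big).$$

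The Jacobian of $T$ is

$$DT=\begin{pmatrix}1/q&-\chi\\ 1/q&3(q-2)/q^3-\chi\end{pmatrix},\qquad \chi=\frac{K(3-q)^2}{q^2}.$$

It has rank one at $Q_0$, where $q=2$. Hence the eigenvalues of $D(T^2)(Q_0)$ are $0$ and

$$\mu=\frac{\big(1-(1+\sigma)\omega\big)\big(1-3\omega(3-\sigma)^2\big)}{2\sigma}-\frac{3(1+\sigma)(\sigma-2)\,\omega}{2\sigma^3}.$$

We take $\sigma=-11/40$. Then

$$\omega=-\frac{21550}{15851},\qquad a_0=\frac{66805}{31702},\qquad b_0=\frac{16501}{15851},\qquad \mu=\frac{128107775}{675125792}\approx0.19 .$$

As $|2\sigma|=11/20<1$, condition (i) holds. By (17), these values of $a_0$ and $b_0$ are attained if $3\beta$ and $4\tau$ are the two roots of

$$31702\,t^2+132809\,t+9612=0 .$$

Both roots are real and nonzero. One assignment gives $\alpha\approx-0.50921$ and $\beta\approx-1.37187$.

To check (ii), note that $(\delta,r,\kappa)$ are local coordinates, since $\beta a_0\ne0$. With $Y=1/(\sigma^2(3-\sigma))$, choose points with

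$$\kappa=3\omega t,\qquad r=Yt^2,\qquad \delta=-Yt^3.$$

Then $\varepsilon=t$, and (11) gives $Q\to(3\omega+a_0,\ Y+3\omega+b_0)=Q_0$ as $t\to0$. Hence Lemma 6 applies to (16).

**Proof of Theorem 2.** Both examples extend to higher dimension by appending the equations $x_i(1+x_1)=0$ in new unknowns $x_i$. The matrices in (4) and (10) become block triangular, with invertible new diagonal blocks. The functions $\delta,r,\kappa,a,b,c$ are unchanged, so Lemma 6 still applies.

Thus (16) gives stable false convergence of both methods for $p=2$ and $d\ge3$. System (15) gives it for Halley's method for $p\ge3$ and $d\ge2$. Theorem 3 gives it for the modified method for $p\ge3$ and all $d$. The remaining cases are covered by Theorem 1 with (3), and by Theorem 5. □

Theorem 4 has a consequence for the generalized Bloch equation with a one-dimensional model space. In block notation, this equation reads

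$$F(x)=H_{21}+H_{22}x-\mathcal E(x)x=0,\qquad \mathcal E(x)=H_{11}+H_{12}x.$$

Whenever the modified method converges, the limiting energy $\mathcal E(\xi)$ is an exact eigenvalue of $H$. This is clear if $\xi$ is a root. Otherwise, (9) provides a row vector $\ell\ne0$ with $\ell J(\xi)=0$ and $\ell F(\xi)=0$. These equations say that $(-\ell\xi,\ \ell)$ is a left eigenvector of $H$ with eigenvalue $\mathcal E(\xi)$. We do not know whether a Bloch equation with Hermitean $H$ can have an open set of false starts.

The results also describe one way in which the modified method avoids jumps. Consider a quadratic system near a point as in Theorem 4 at which $B(v,\cdot)$ is invertible. The Newton step is of order $1/\varepsilon$, whereas the modified step is of order $\varepsilon$ and asymptotically triples $\varepsilon$. Near an ordinary point of a system of higher degree, the step shrinks to order $\varepsilon^{p-1}$, and the iteration can be trapped. We do not claim that this accounts for the particular runs reported in [6].

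The open sets obtained from Lemma 6 may be very small, and we have not estimated their size. Nevertheless, a small step alone is not a valid stopping test for either method in several variables. By (3), the Newton step tends to infinity along every false run. Both methods compute that step anyway, so monitoring its norm exposes false convergence at no additional cost.
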